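# Non-Stochastic Control Pays Only for Sustained Unpredictability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchowitz (2020) proved that an unknown, partially observed linear system can be controlled with $\widetilde O(\sqrt T)$ regret under adversarial disturbances and smooth, strongly convex costs. We replace the horizon in this bound by a quantity $V_T=O(T)$ that measures how long the disturbances stay hard to forecast *without interruption*. One efficient algorithm, which does not know $V_T$, attains regret $\widetilde O(1+\sqrt{V_T})$. Its regret is polylogarithmic for sums of unknown sinusoids. It is $\widetilde O(\sqrt D)$ for arbitrary disturbances that become predictable for polylogarithmically many consecutive steps, at unknown times, once every $D$ rounds. A lower bound shows that the rate is optimal for every nonincreasing noise profile. The guarantee needs neither smooth costs nor a static stabilizing controller. For smooth costs its leading term has the optimal dependence on dimension, and it recovers the $\sqrt{d_u^2d_xT}$ rate of stochastic LQR.

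## 1 Introduction

A controller that does not know its plant has to experiment, and experiments cost more when noise obscures their outcome. In non-stochastic control with strongly convex costs, this separates two regimes. Simchowitz (2020) obtained polylogarithmic regret for known dynamics and $\widetilde O(\sqrt T)$ regret for unknown dynamics. The second exponent cannot be lowered in the worst case, even under Gaussian noise (Simchowitz and Foster, 2020; Cassel et al., 2020).

Gaussian noise is unpredictable at every step. An arbitrary disturbance sequence may instead contain offsets, oscillations, or short lulls between bursts. This paper shows that a learner can exploit such stretches without being told that they exist or when they occur.

**Our Setting.** The plant is
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad y_t=C_\star x_t+e_t,\qquad x_1=0, \tag{1.1}$$
with unknown matrices and with $x_t\in\mathbb R^{d_x}$, $y_t\in\mathbb R^{d_y}$, $u_t\in\mathbb R^{d_u}$. Put $v_t=(y_t,u_t)$ and $p=d_y+d_u$. In round $t$ the learner sees $y_t$, chooses $u_t$, pays $\ell_t(v_t)$, and receives a subgradient $g_t\in\partial\ell_t(v_t)$. The costs and disturbances are arbitrary, but fixed before play. The regret is
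$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(v_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(v_t^\pi).$$
Here $v^\pi$ is the trajectory of $\pi$ under the same disturbances, and $\Pi$ is a class of linear dynamic controllers that contains the benchmark of Simchowitz (2020).

**Assumption 1.** Each $\ell_t$ is $\alpha$-strongly convex and satisfies $0\le\ell_t(v)\le L\max\{1,\|v\|^2\}$. Its subgradients at $v$ have norm at most $L\max\{1,\|v\|\}$, and $L\ge\max\{1,\alpha\}$.

We call the costs *smooth* if, in addition, their gradients are $L$-Lipschitz.

### 1.1 Our Contributions

Let $v^{\rm nat}$ be the trajectory under a given stabilizing controller. For each window of polylogarithmic length, measure the error of the best linear forecasts of $v^{\rm nat}$, fitted in hindsight inside that window. Plot the squared error against time. The *sustained unpredictability* $V_T$ is the area of the largest rectangle under this plot (Definition 2.1).

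**Theorem 3.1 (informal).** *For unknown dynamics, an efficient algorithm has $\mathrm{Reg}_T=\widetilde O(1+\sqrt{V_T})$ with high probability. For smooth costs, the only dimension factor in the leading term is $d_u$.*

The same algorithm gives all the following rates. The earlier guarantee is $\widetilde O(\sqrt T)$ in every row. We write $\zeta_t=(w_t,e_t)$.

| Bounded disturbances | Regret, up to logarithms |
|---|---|
| Arbitrary | $1+(\sum_t\lVert\zeta_t-\zeta_{t-1}\rVert^2)^{1/2}$, at most order $\sqrt T$ |
| A fixed number of unknown sinusoids | $1$ |
| Arbitrary, with one short predictable stretch in every $D$ rounds | $\sqrt D$ |
| Arbitrary, but constant on one short stretch ending at an unknown time $t_0$ | $\sqrt{t_0}$ |

**Theorem 3.3 (informal).** *If the unpredictable noise has size $\nu_t$ in round $t$, every algorithm can be forced to have regret $\Omega(\max_t\sqrt t\,\min_{s\le t}\nu_s)-1$, even if it knows the sequence $(\nu_t)$.*

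The concluding section of Simchowitz (2020) also asks whether fast rates survive under general dynamic stabilizing controllers, for which that paper needs an invertibility condition. They do, once the learner's input is also fed to the controller's state through an observer gain (Lemma 3.1).

**Technical Contributions.** The main difficulty is timing. An experiment must be started before the learner knows whether a lull will last, and it can afford only logarithmically many experiments. We combine three devices.

1. A model with error $\epsilon$ is accurate enough to recognize, during ordinary control, the lulls in which an experiment would achieve error $\epsilon/2$.
2. The probability of experimenting doubles for as long as a lull persists. Long lulls are then never missed, and short ones cause few wasted experiments.
3. The energy of an experiment is tied to the regret already charged to model error. This removes the need to know $V_T$.

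### 1.2 Prior Work

Non-stochastic control was introduced by Agarwal et al. (2019). For unknown dynamics, Hazan et al. (2020) and Simchowitz et al. (2020) obtained $\widetilde O(T^{2/3})$ regret with convex costs. The closest result to ours is the unknown-system theorem of Simchowitz (2020). For known dynamics, Foster and Simchowitz (2020) obtained fast rates through delayed online learning, and Xu (2026) treats general policy classes.

Polylogarithmic regret for unknown systems has been proved in stochastic models, using partial knowledge or hints (Cassel et al., 2020; Akbari et al., 2022) or excitation and identifiability conditions (Lale et al., 2020; Vignola et al., 2026). Bounds that improve on predictable data are familiar in online learning (Hazan and Kale, 2010; Rakhlin and Sridharan, 2013). Tsiamis et al. (2024) exploit predictable targets when the plant is known. We know of no earlier bound of this kind for an unknown plant with adversarial disturbances and costs.

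Several of our tools are borrowed.

- Our estimator is a variant of the prefiltered least squares of Simchowitz et al. (2019). Our forecast error is a local version of their oracle quantity.
- Kim and Lavaei (2025, 2026) identify systems under attacks at random times. The later paper recognizes clean periods from small residuals.
- Choosing a random moment to act against an arbitrary sequence is the subject of Drucker (2011).
- Chen and Hazan (2021) use large inputs to overcome adversarial noise.
- Our controller uses the Youla parametrization (Youla et al., 1976), a Newton-type update (Hazan et al., 2007; Simchowitz, 2020), the per-round projection of Luo et al. (2016), and the interleaving of Weinberger and Ordentlich (2002).

### 1.3 Organization and Notation

Section 2 defines $V_T$ and gives the identification algorithm. Section 3 applies it to control and states the main results. Sections 4 and 5 prove the upper bounds. The appendices verify the examples and prove the lower bound.

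The norm $\|\cdot\|$ is the Euclidean or operator norm. Signals vanish for $t\le0$, and $\|a\|_2^2=\sum_{t\le T}\|a_t\|^2$. A filter $G=(G^{[i]})_{i\ge0}$ acts by $(G*a)_t=\sum_iG^{[i]}a_{t-i}$. Stability is measured by constants $c\ge1$ and $\rho\in(0,1)$, and we put $H=c/(1-\rho)$. The symbol $\lesssim$ hides a universal constant times a fixed power of $H$. The notation $\widetilde O$ also hides logarithms and problem parameters that are not displayed.

## 2 Identification from Lulls

In this section a learner observes
$$v=v^{\rm nat}+G*a,$$
where it chooses the inputs $a_t\in\mathbb R^{d_u}$. The signal $v^{\rm nat}$ is fixed in advance, with $\|v_t^{\rm nat}\|\le R$ for some $R\ge1$. The unknown filter satisfies $\|G^{[i]}\|\le c\rho^i$.

### 2.1 Sustained Unpredictability

Fix $T\ge2$ and $\delta\in(0,1)$, and set
$$\iota=\log\frac{3T^2}\delta,\qquad h=\Big\lceil\frac{20\log T}{1-\rho}\Big\rceil,\qquad m=\lceil\log_2T\rceil,\qquad \bar d=2d_u+4\iota,$$
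$$N=\lceil100(hp+\bar d)\rceil,\qquad W=2h(N+1),\qquad J=m(m+1).$$
Divide time into *cells* $I_k=\{(k-1)W+1,\dots,kW\}$, for $k\le n=\lfloor T/W\rfloor$. A *window* is a run of $J$ consecutive cells. Its length is $JW\lesssim p\iota^4$.

For a signal $v$, write $v_t^-=(v_{t-h},\dots,v_{t-1})$ and $v_t^+=(v_t,\dots,v_{t+h-1})$. Its forecast error on cell $k$, with gain $\Gamma\ge1$, is
$$\mathrm{err}_k(v;\Gamma)=\min_{\|\Theta\|\le\Gamma}\Big\|\frac1{hW}\sum_t(v_t^+-\Theta v_t^-)(v_t^+-\Theta v_t^-)^\top\Big\|^{1/2}.$$
The sum is over those $t$ with $[t-h,t+h-1]\subset I_k$. Equivalently, we minimize the operator norm of the matrix of residuals and divide by $\sqrt{hW}$. The error is nonincreasing in $\Gamma$, and
$$\mathrm{err}_k(v;\Gamma)\le\max_{t\in I_k}\|v_t\|,\qquad|\mathrm{err}_k(v;\Gamma)-\mathrm{err}_k(v';\Gamma)|\le2\Gamma\max_{t\in I_k}\|v_t-v'_t\|. \tag{2.1}$$

**Definition 2.1.** For $J\le k\le n$, let $\eta_k(\Gamma)=\max_{k-J<j\le k}\mathrm{err}_j(v^{\rm nat};\Gamma)$. Define
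$$V_T(\Gamma)=\max_{J\le k\le k'\le n}W(k'-k+1)\min_{k\le j\le k'}\eta_j(\Gamma)^2,\qquad \underline V_T(\Gamma)=W\sum_{k=J}^n\min_{J\le j\le k}\eta_j(\Gamma)^2 .$$
Both are zero if $n<J$.

Both quantities are at most $W\sum_k\eta_k(\Gamma)^2\le R^2T$. The second depends only on the most predictable window seen so far, and $\underline V_T\le(1+\log T)V_T$.

### 2.2 The Lull-Id Algorithm

The aim is to estimate $\mathsf G=[G^{[0]};\dots;G^{[h-1]}]\in\mathbb R^{hp\times d_u}$. We assume $T\ge\max\{W,H,L/\alpha\}$ and set
$$U=2HR,\qquad\sigma_0=\frac{256h^2UL}\alpha,\qquad\epsilon_1=\frac\alpha{4HL\sqrt h},\qquad\gamma=\frac R{T^2}.$$

**Algorithm 1 (Lull-Id).** The parameters are $\beta\in(0,LR^2/\alpha]$ and $\Gamma_0\in[1,\sqrt{2T}]$. Start with $\widehat{\mathsf G}_1=0$ and $q_1=1$. At the beginning of cell $k$, set
$$\sigma_k^2=\sigma_0^2\Gamma_0^2+\beta W\sum_{j<k}\epsilon_j^2,\qquad\Gamma_k=\frac{\sigma_k}{\sigma_0},\qquad\tau_k=\frac{\epsilon_k\sigma_k}{8h}.$$
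With probability $q_k$ the cell is a *probe*. Otherwise it is a *control cell*.

- **Probe.** Draw a standard Gaussian matrix $X_k\in\mathbb R^{N\times d_u}$ and put $\Xi=\sigma_kX_k$. For $j=1,\dots,N$, play the $j$th row of $\Xi$ at time $t_j=(k-1)W+2hj+1$. Play zero at all other times. Let $\tilde P$ and $Y$ have rows $v_{t_j}^-$ and $v_{t_j}^+$. Compute
$$\tilde\Omega=(I+\gamma^{-2}\tilde P\tilde P^\top)^{-1},\qquad\widetilde{\mathsf G}^\top=(\Xi^\top\tilde\Omega\Xi)^{-1}\Xi^\top\tilde\Omega Y,\qquad\hat r=\|\tilde\Omega^{1/2}(Y-\Xi\widetilde{\mathsf G}^\top)\|.$$
If $\hat r\le2h\sqrt N\tau_k$, *accept* the probe and set $\widehat{\mathsf G}_{k+1}=\widetilde{\mathsf G}$ and $\epsilon_{k+1}=\epsilon_k/2$. In either case set $q_{k+1}=2^{-m}$.

- **Control cell.** An arbitrary causal rule supplies inputs with $\|a_t\|\le U$. Compute $\hat v_t=v_t-\sum_{i<h}\widehat G_k^{[i]}a_{t-i}$ for $t\in I_k$. The cell *passes* if $\mathrm{err}_k(\hat v;\Gamma_k)\le\frac34\tau_k$. Set $q_{k+1}=2q_k$ if it passes, and $q_{k+1}=2^{-m}$ otherwise.

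Unless a probe is accepted, $\widehat{\mathsf G}_k$ and $\epsilon_k$ carry over to the next cell. After $m$ acceptances, $q_k$ is zero forever. The rounds after cell $n$ use $a_t=0$.

The test is a convex program of size polynomial in $W$. Solving it to additive accuracy $\tau_k/8$ is enough.

### 2.3 Guarantees for Lull-Id

Let $\xi_t$ be the pulse played at time $t$, with $\xi_t=0$ if there is none. Put $\Delta_k=\widehat{\mathsf G}_k-\mathsf G$ and $\mathcal E=W\sum_{k\le n}\epsilon_k^2$.

**Theorem 2.1.** *Fix a set $\mathcal X\subset\mathbb R^{hp}$ of at most $T$ vectors. With probability at least $1-\delta$, all of the following hold.*

*(a) There are at most $20\iota$ probes, and $\|\xi\|_2^2\le25\iota Nd_u(\sigma_1^2+\beta\mathcal E)$.*

*(b) In every control cell, $\|\Delta_k\|\le\epsilon_k\le\epsilon_1/2$. Moreover, $\|\Delta_k^\top x\|\le\epsilon_k\sqrt{\bar d/N}\,\|x\|$ for all $x\in\mathcal X$.*

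*(c) For every $\Gamma\ge1$,*
$$\beta\mathcal E\le9\beta WJ\epsilon_1^2+2m\sigma_0^2\Gamma^2+46mh\sqrt{\beta V_T(\Gamma)}.$$
*If $\eta_k(1)\le R/T$ for some $k$, then $V_T(\Gamma)$ may be replaced here by $R^2Wk$.*

*(d) $\mathcal E\le2WJ\epsilon_1^2+256h^2\,\underline V_T(\Gamma_0)/\sigma_1^2$.*

### 2.4 Proof Sketch

Ignore logarithms and problem parameters. Suppose the model error stays at $\epsilon$ for $D$ rounds. In the second half of this period, $\sigma^2$ is at least of order $D\epsilon^2$. Any window with forecast error below $\epsilon\sigma$ would have led to a better model. The squared error therefore stays above $D\epsilon^4$ for $D/2$ rounds, and $V_T$ is at least of order $(D\epsilon^2)^2$. So the period contributes at most $\sqrt{V_T}$ to $\mathcal E$, and there are only $m$ such periods.

Wasted probes are rare because $q_k$ grows geometrically. The chance of probing just after a lull ends is at most twice the chance of probing in its last cell, where the probe would have succeeded.

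## 3 From Identification to Online Control

### 3.1 Preliminaries and Assumptions

A linear dynamic controller (LDC) $\pi$ plays $u_t=C_\pi s_t+D_\pi y_t$, where $s_{t+1}=A_\pi s_t+B_\pi y_t$ and $s_1=0$. It is *stabilizing* if
$$A_{\pi,\rm cl}=\begin{bmatrix}A_\star+B_\star D_\pi C_\star&B_\star C_\pi\\B_\pi C_\star&A_\pi\end{bmatrix}$$
has spectral radius less than one. The learner is given some stabilizing LDC $\pi_0=(A_0,B_0,C_0,D_0)$, and $v^{\rm nat}$ denotes its trajectory.

If $A_0s=\lambda s$ and $C_0s=0$ with $s\ne0$, then $(0,s)$ is an eigenvector of $A_{\pi_0,\rm cl}$, so $|\lambda|<1$. Hence $(C_0,A_0)$ is detectable, and the learner can compute $F_0$ such that $A_0-F_0C_0$ is stable. It applies an *exogenous input* $a_t$ through
$$u_t=C_0s_t+D_0y_t+a_t,\qquad s_{t+1}=A_0s_t+B_0y_t+F_0a_t. \tag{3.1}$$

**Lemma 3.1.** *Let $\pi$ be a stabilizing LDC. There are geometrically decaying filters $G$, $E$ and $Q_\pi$, independent of the disturbances, such that every trajectory $v$ of (1.1) satisfies*
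$$v=v^{\rm nat}+G*(E*v),\qquad a^\pi:=E*v^\pi=Q_\pi*v .$$
*The filters $G$ and $E$ do not depend on $\pi$. Under (3.1) we have $E*v=a$. Finally, $Q_\pi^{[0]}v_t=(D_\pi-D_0)y_t$.*

*Proof.* The closed loop of (1.1) and (3.1) has the stable state matrix $A_{\pi_0,\rm cl}$. By linearity, $v=v^{\rm nat}+G*a$ for a decaying filter $G$. Rearranging (3.1) gives the equivalent equations
$$s_{t+1}=(A_0-F_0C_0)s_t+(B_0-F_0D_0)y_t+F_0u_t,\qquad a_t=u_t-D_0y_t-C_0s_t.$$
These define the decaying filter $E$. They also show that any trajectory $v$ is generated by (3.1) with $a=E*v$.

Let $x_t$ be the state along $v$, and put $\bar x_t=(x_t^\pi-x_t,s_t^\pi)$. The disturbances cancel, leaving
$$\bar x_{t+1}=A_{\pi,\rm cl}\bar x_t+\begin{bmatrix}B_\star D_\pi&-B_\star\\B_\pi&0\end{bmatrix}v_t,\qquad y_t^\pi=y_t+C_\star(x_t^\pi-x_t),\qquad u_t^\pi=C_\pi s_t^\pi+D_\pi y_t^\pi .$$
Thus $v^\pi=\Psi_\pi*v$ for a decaying filter with $\Psi_\pi^{[0]}v_t=(y_t,D_\pi y_t)$. Take $Q_\pi=E*\Psi_\pi$. ∎

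The comparator's exogenous input is therefore a linear function of signals that the learner actually observes.

**Assumption 2.** The learner knows $c,\rho,R$ such that $\|G^{[i]}\|,\|E^{[i]}\|\le c\rho^i$ for all $i$, and $\|v_t^{\rm nat}\|\le R$ for all $t$.

**Definition 3.1 (Benchmark).** $\Pi$ is the set of stabilizing LDCs with $\|Q_\pi^{[i]}\|\le c\rho^i$ for all $i$.

Taking $v=v^{\rm nat}$ in Lemma 3.1 shows that every $\pi\in\Pi$ satisfies
$$\|a_t^\pi\|\le HR,\qquad\|v_t^\pi\|\le2H^2R. \tag{3.2}$$
When $\pi_0$ is a static gain $K$, we have $E=[-K,\ I]$. The filter $Q_\pi$ then equals the operator $G_{\pi,\rm cl}$ of Simchowitz (2020), except for the term $-[K,\ 0]$ at lag zero. Increasing $c$ by $1+\|K\|$ therefore covers the assumptions and benchmark of that paper.

### 3.2 The Control Algorithm and Guarantees

For smooth costs set $\chi=\bar d/N$ and $\mathfrak d=d_u$. Otherwise set $\chi=1$ and $\mathfrak d=\sqrt{d_up}$. Let
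$$\mu=\frac\alpha{16H^2},\qquad\beta=\frac{\chi hLR^2}{\alpha\iota Nd_u},\qquad\phi_t=\big((y_t,0),v_{t-1},\dots,v_{t-h+1}\big)\in\mathbb R^{hp},$$
and write $\|M\|_\Lambda^2=\operatorname{tr}(M\Lambda M^\top)$.

**Algorithm 2.** If $T<\max\{W,H,L/\alpha\}$, play $a\equiv0$. Otherwise run Lull-Id through (3.1), with the following rule in control cells. Keep $h$ pairs $(M,\Lambda)$, each initialized to $(0,R^2I)$. In round $t$ of control cell $k$, use pair number $t\bmod h$.

1. Replace $M$ by its $\|\cdot\|_\Lambda$-projection onto $\{M':\|M'\phi_t\|\le U\}$, and play $a_t=M\phi_t$.
2. After round $t+h-1$, set $\hat\lambda_t=\widehat{\mathsf G}_k^\top g_t^+$. Update $\Lambda\leftarrow\Lambda+\phi_t\phi_t^\top$, and then $M\leftarrow M-\frac1{2\mu}\hat\lambda_t\phi_t^\top\Lambda^{-1}$.

We take $g_t=0$ for $t>T$. Each update finishes before its pair is next used.

**Theorem 3.1 (Guarantee for Unknown Systems).** *Under Assumptions 1 and 2, run Algorithm 2 with $\Gamma_0=1$. With probability at least $1-\delta$, for all $\Gamma\ge1$,*
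$$\mathrm{Reg}_T\lesssim\mathfrak d\,R\sqrt{\frac{L^3\,V_T(\Gamma)}\alpha}\;\iota\log^{5/2}T+\Gamma^2d_up\,\frac{L^3R^2}{\alpha^2}\,\iota^7. \tag{3.3}$$
*If $\eta_k(1)\le R/T$ for some $k$, then $V_T(\Gamma)$ may be replaced by $R^2Wk$.*

With tuning, only the best window so far matters.

**Theorem 3.2 (Tuned Guarantee).** *Suppose the learner is also given $\Gamma\in[1,\sqrt T]$ and a number $V$ with $\underline V_T(\Gamma)\le V\le R^2T$. Run Algorithm 2 with $\Gamma_0^2=\Gamma^2+h\sqrt{\beta V}/\sigma_0^2$. With probability at least $1-\delta$, (3.3) holds with $V$ in place of $V_T(\Gamma)$.*

### 3.3 Discussion of Results

**The worst case.** For smooth costs, static feedback and $\delta<1/T$, the bound of Simchowitz (2020) is, apart from stability constants,
$$d_y\,p\,R^5\,\frac{L^2}\alpha\sqrt T\,\log^3T\,\log\frac1\delta .$$
Since $V_T\le R^2T$, the leading term of (3.3) is at most of order
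$$d_u\,R^2\sqrt{\frac{L^3}\alpha}\sqrt T\,\log^{5/2}T\,\log\frac1\delta .$$

**Structured disturbances.** A *recurrence of order $j$* is a real polynomial $f(x)=\prod_{i\le j}(1-\varrho_ix)$ with complex $|\varrho_i|\le1$, viewed as a scalar filter. Examples are $f=1$, $f=1-x$, and the polynomial that annihilates a sum of $j/2$ sinusoids. Write $v^{\rm nat}=G_\zeta*\zeta$, and enlarge $c$ and $\rho$ if necessary so that $\|G_\zeta^{[i]}\|\le c\rho^i$.

**Corollary 3.1.** *Fix $j\le h$, and in (a)–(c) assume $\|\zeta_t\|\le R$. With high probability, the algorithm of Theorem 3.1 has the following regret. Powers of logarithms may depend on $j$.*

*(a) It is $\widetilde O(1+\|f*\zeta\|_2)$ for every recurrence $f$ of order $j$.*

*(b) Suppose every interval of $D$ rounds contains $(J+2)W$ consecutive rounds on which $\|(f*\zeta)_t\|\le\nu$, for some recurrence $f$ of order $j$ that may depend on the interval. Then it is $\widetilde O(\sqrt D+\nu\sqrt T)$.*

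*(c) If $\zeta$ is constant on the $(J+2)W$ rounds ending at time $t_0$, then it is $\widetilde O(\sqrt{t_0})$.*

*(d) If $y_t=x_t$, the costs are smooth, and the $w_t$ are independent $\mathcal N(0,I)$, then it is $\widetilde O(\sqrt{d_u^2d_xT}+d_ud_x(d_u+d_x))$, with no hidden polynomial dependence on dimension.*

The leading term in (d) is the rate that Simchowitz and Foster (2020) proved optimal for stochastic LQR.

**Optimality.** The next result allows the learner to know when the noise is small.

**Theorem 3.3 (Lower Bound).** *Fix $d_u\ge1$ and $\nu_1,\dots,\nu_T\in(0,1]$. For every randomized algorithm there is an instance with $\ell_t(v)=\|v\|^2$, $d_x=1$, $d_y=2$, $c=1$, $\rho=1/2$ and $R=3$, such that*
$$\mathrm{err}_k(v^{\rm nat};1)\le2\max_{t\in I_k}\nu_t\quad\text{for all }k, \tag{3.4}$$
*and*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{1000}\max_{t<T}\min\Big\{t,\ d_u\sqrt t\,\min_{s\le t}\nu_s\Big\}-1 .$$

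Put $V^\star=\max_{t<T}t\min_{s\le t}\nu_s^2$. Up to logarithmic factors and the additive term of (3.3), the bounds match in three senses.

- If $\nu$ is nonincreasing, (3.4) implies $V_T(1)\le4V^\star+4W$. In fixed dimension, Theorem 3.1 is thus optimal for every such profile simultaneously.
- If $\nu$ is constant and $T>d_u^2$, the factor $d_u$ is optimal as well.
- If $\nu$ is any profile that is constant on consecutive blocks of $JW$ rounds, (3.4) implies $\underline V_T(1)\le4\sum_t\min_{s\le t}\nu_s^2\le4+4(1+\log T)V^\star$. In fixed dimension, Theorem 3.2 is thus optimal for each such profile.

## 4 Proof of the Identification Guarantee (Theorem 2.1)

### 4.1 Preliminaries

Draw all the matrices $X_k$ in advance. For cell $k$, let $P$ and $F$ have rows $(v^{\rm nat})^-_{t_j}$ and $(v^{\rm nat})^+_{t_j}$. Put
$$\Omega=(I+\gamma^{-2}PP^\top)^{-1},\qquad r=\|\Omega^{1/2}F\|,$$
and let $x_0$ be a unit vector with $\|\Omega^{1/2}Fx_0\|=r$. These objects are deterministic. Let $\mathcal A$ be the event that, for all $k$ and all $x\in\mathcal X\cup\{x_0\}$,
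$$\|X_k\|\le1.1\sqrt N,\qquad X_k^\top\Omega X_k\succeq0.8NI,\qquad\|X_k^\top\Omega Fx\|\le\sqrt{\bar d}\,r\|x\|. \tag{4.1}$$

We use standard Gaussian bounds (Davidson and Szarek, 2001). For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the inequalities $\sigma_{\max}\le\sqrt a+\sqrt b+s$ and $\sigma_{\min}\ge\sqrt a-\sqrt b-s$ fails with probability at most $e^{-s^2/2}$. So does the bound $\sqrt b+s$ on the norm of a standard Gaussian vector in $\mathbb R^b$.

Take $s=\sqrt{2\iota}$, so that $\sqrt{d_u}+s\le\sqrt{\bar d}\le0.1\sqrt N$. The matrix $\Omega$ dominates the projector onto $\ker P^\top$, which has dimension at least $0.99N$. Also $\|\Omega Fx\|\le r\|x\|$. A union bound now gives $\Pr(\mathcal A^c)\le n(T+3)e^{-\iota}\le\delta/3$.

We also need some crude magnitude bounds. We have $\beta\le\sigma_0^2$, $\epsilon_1\sigma_0=128h^{3/2}R$, and $\epsilon_1/(2T)\le\epsilon_k\le1$. From $T\ge W\ge400h^2$ and $T\ge H,L/\alpha$ we get $\sigma_0\le2T^3R$ and $N\le T/40$. Hence, on $\mathcal A$,
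$$\Gamma_k\le\sqrt{3T},\quad\epsilon_k\sigma_k\ge\frac{64R}T,\quad\|a_t\|\le T^4R,\quad\|v_t\|\le2T^5R,\quad\sum_{i\ge h}c\rho^i\le T^{-19}. \tag{4.2}$$
In particular, inputs that are at least $h$ rounds old contribute at most $T^{-15}R$ to $v_t$.

Call cell $k$ *calm* if $\mathrm{err}_k(v^{\rm nat};\Gamma_k)\le\tau_k$. Because $v^{\rm nat}$ is fixed in advance, calmness is determined before the coin for cell $k$ is tossed. Cell 1 is calm, since $\tau_1\ge R$.

### 4.2 Probes and Tests

**Lemma 4.1.** *On $\mathcal A$, every probe in a calm cell is accepted. Every accepted probe, calm or not, satisfies $\|\widetilde{\mathsf G}-\mathsf G\|\le\epsilon_k/2$ and*
$$\|(\widetilde{\mathsf G}-\mathsf G)^\top x\|\le\frac{\epsilon_k}2\sqrt{\bar d/N}\,\|x\|\qquad(x\in\mathcal X).$$

*Proof.* Drop the index $k$. The acceptance threshold is
$$\theta=2h\sqrt N\tau=\epsilon\sigma\sqrt N/4\ge16\sqrt NR/T.$$
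Write $Y=\tilde F+\Xi\mathsf G^\top$. Each pulse is preceded and followed by at least $2h-1$ zero inputs. Hence $\|\tilde P-P\|$ and $\|\tilde F-F\|$ are at most $\sqrt{Nh}\,T^{-15}R\le T^{-14}R$.

*Perturbation.* We have
$$\tilde\Omega-\Omega=-\gamma^{-2}\tilde\Omega\big[\tilde P(\tilde P-P)^\top+(\tilde P-P)P^\top\big]\Omega,$$
and $\|\tilde\Omega\tilde P\|,\|\Omega P\|\le\gamma/2$. So $\|\tilde\Omega-\Omega\|\le T^{-12}$. Put $\omega=R/T^5$, and note that $\omega\le\theta/(10\sqrt N)\le\theta/100$. Since $\|F\|\le\sqrt TR$, every unit vector $x$ satisfies
$$\|\tilde\Omega\tilde Fx-\Omega Fx\|\le\omega,\qquad\big|\|\tilde\Omega^{1/2}\tilde Fx\|-\|\Omega^{1/2}Fx\|\big|\le\omega .$$
Let $S=\Xi^\top\tilde\Omega\Xi$ and $b(x)=\Xi^\top\tilde\Omega\tilde Fx$. For $x_0$ and for the normalized elements of $\mathcal X$, (4.1) gives
$$S\succeq\tfrac34N\sigma^2I,\qquad\|b(x)\|\le\sigma\big(\sqrt{\bar d}\,r+1.1\sqrt N\omega\big). \tag{4.3}$$

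The estimation error is $(\widetilde{\mathsf G}-\mathsf G)^\top x=S^{-1}b(x)$. The residual $\tilde\Omega^{1/2}(Y-\Xi\widetilde{\mathsf G}^\top)x$ is obtained from $\tilde\Omega^{1/2}\tilde Fx$ by removing its orthogonal projection onto the range of $\tilde\Omega^{1/2}\Xi$. That projection has norm $\|S^{-1/2}b(x)\|$. With $\tilde r=\|\tilde\Omega^{1/2}\tilde F\|$, it follows that
$$\hat r\le\tilde r,\qquad\|\widetilde{\mathsf G}-\mathsf G\|\le\|S^{-1/2}\|\,\tilde r .$$

*Calm probes are accepted.* Let $\Theta$ attain $\mathrm{err}(v^{\rm nat};\Gamma)$. The rows of $F-P\Theta^\top$ are among its residuals, so $\|F-P\Theta^\top\|\le\sqrt{hW}\tau\le\frac34\theta$. Using $\|\tilde\Omega^{1/2}\tilde P\|\le\gamma$ and (4.2),
$$\hat r\le\tilde r\le\|\tilde F-\tilde P\Theta^\top\|+\gamma\Gamma\le\tfrac34\theta+3\gamma\Gamma\le\theta .$$

*Accepted probes are accurate.* Evaluating the residual at $x_0$ and using (4.3),
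$$\hat r\ge r-\omega-1.16\,(0.1r+1.1\omega).$$
So $\hat r\le\theta$ implies $r,\tilde r\le1.2\theta$. Hence $\|\widetilde{\mathsf G}-\mathsf G\|\le2\theta/(\sigma\sqrt N)=\epsilon/2$. For normalized $x\in\mathcal X$,
$$\|S^{-1}b(x)\|\le\frac{4(1.2\sqrt{\bar d}+0.11)\theta}{3N\sigma}\le\frac{2\sqrt{\bar d}\,\theta}{N\sigma}=\frac\epsilon2\sqrt{\bar d/N}.\qquad∎$$

Cell 1 is a calm probe, so Lemma 4.1 proves part (b) of the theorem.

**Lemma 4.2.** *On $\mathcal A$, a control cell that passes is calm. A control cell with $\mathrm{err}_k(v^{\rm nat};\Gamma_k)\le\tau_k/2$ passes.*

*Proof.* Every pulse is at least $2h$ rounds away from all other cells. For $t\in I_k$, the last $h$ inputs therefore have norm at most $U$. By part (b) and the bound $h\epsilon_kU\ge R/T^2$,
$$\|\hat v_t-v_t^{\rm nat}\|\le h\epsilon_kU+T^{-15}R\le2h\epsilon_kU .$$
By (2.1), the forecast errors of $\hat v$ and $v^{\rm nat}$ differ by at most $4\Gamma_kh\epsilon_kU\le\tau_k/8$. Both claims follow, with $\tau_k/8$ to spare. ∎

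### 4.3 Counting the Probes

Let $\mathbf 1_k$ indicate that cell $k$ is a probe. Let $\mathcal K$ be any set of cells whose membership is determined before each cell begins. For $s\in\mathbb R$, the variable
$$\exp\sum_{k\in\mathcal K}\big(s\mathbf 1_k-(e^s-1)q_k\big)$$
has mean at most one. Apply Markov's inequality with $s=-1$ to the calm cells and with $s=1$ to the others. With probability at least $1-2e^{-\iota}$,
$$\sum_{\rm calm}q_k\le2\sum_{\rm calm}\mathbf 1_k+2\iota,\qquad\sum_{\rm not\ calm}\mathbf 1_k\le2\sum_{\rm not\ calm}q_k+\iota .$$
From now on we work on the intersection of this event with $\mathcal A$, which has probability at least $1-\delta$.

Calm probes are accepted, so there are at most $m$ of them. For $k\ge2$, either $q_k\le1/T$, or cell $k-1$ passed and $q_k=2q_{k-1}$. In the latter case cell $k-1$ is calm by Lemma 4.2. Therefore
$$\sum_{\rm not\ calm}q_k\le1+2\sum_{\rm calm}q_k\le1+4(m+\iota).$$
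The number of probes is at most $9m+9\iota+2\le20\iota$. By (4.1), each has energy at most $1.21Nd_u\sigma_k^2$, and $\sigma_k^2\le\sigma_1^2+\beta\mathcal E$. This proves part (a).

### 4.4 Bounding the Cumulative Error

**Lemma 4.3.** *Suppose $m+1$ consecutive cells all satisfy $\mathrm{err}_k(v^{\rm nat};\Gamma_k)\le\tau_k/2$, and probing has not stopped before them. Then one of them is an accepted probe.*

*Proof.* Any probe among them is accepted. If the first $m$ are control cells, they all pass, and the probing probability in the last cell is one. ∎

*Proof of part (d).* We claim that, for $k\ge J$,
$$\epsilon_{k+1}\le\max\{2^{-m}\epsilon_1,\ 16h\,\eta_k(\Gamma_0)/\sigma_1\}. \tag{4.4}$$
Suppose not. Then probing has not stopped, and every cell $j$ of the window ending at $k$ has $\Gamma_j\ge\Gamma_0$ and $\tau_j\ge\epsilon_{k+1}\sigma_1/(8h)\ge2\eta_k(\Gamma_0)$. Since $J=m(m+1)$, Lemma 4.3 gives $m$ acceptances in this window, a contradiction.

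As $\epsilon_k$ is nonincreasing, (4.4) also holds with $\min_{J\le j\le k}\eta_j(\Gamma_0)$ in place of $\eta_k(\Gamma_0)$. Square and sum over $k$. The first $J$ cells add at most $WJ\epsilon_1^2$, and the terms $2^{-m}\epsilon_1$ add at most $\epsilon_1^2/T$. ∎

*Proof of part (c).* A *stage* is a maximal run of cells with the same value of $\epsilon_k$. The stage after $m$ acceptances contributes at most $\epsilon_1^2/T$ to $\mathcal E$. Since $\epsilon_k$ halves between stages, the stages with fewer than $4J+2$ cells contribute at most $8WJ\epsilon_1^2$ in total.

At most $m$ stages remain. Take one with $n'\ge4J+2$ cells and error $\epsilon$, and let $Z=Wn'\epsilon^2$ be its contribution. Consider its cells in positions $\lceil n'/2\rceil+1,\dots,n'-1$. None is an accepted probe, and each satisfies
$$\sigma_k^2\ge\beta Z/2,\qquad\tau_k^2\ge\frac{\epsilon^2\beta Z}{128h^2}.$$
Either $\beta Z\le2\sigma_0^2\Gamma^2$, or $\Gamma_k\ge\Gamma$ in all these cells. In the second case, Lemma 4.3 shows that every window made of these cells contains a cell with
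$$\mathrm{err}_k(v^{\rm nat};\Gamma)\ge\mathrm{err}_k(v^{\rm nat};\Gamma_k)>\tau_k/2 .$$
There are at least $n'/2-J-1/2\ge n'/4$ such windows, and their endpoints are consecutive. By Definition 2.1,
$$V_T(\Gamma)\ge\frac{Wn'}4\cdot\frac{\epsilon^2\beta Z}{512h^2}=\frac{\beta Z^2}{2048h^2},$$
so $\beta Z\le46h\sqrt{\beta V_T(\Gamma)}$. Summing over stages proves the first claim.

Now suppose $\eta_k(1)\le R/T$. Then (4.4) gives $\epsilon_{k+1}\le\epsilon_1/T$, so the cells after $k$ contribute at most $\epsilon_1^2/T$. Apply the stage argument to the first $k$ cells only. Every rectangle there has area at most $R^2Wk$. ∎

## 5 Proof of the Regret Bounds (Theorems 3.1 and 3.2)

If $T<\max\{W,H,L/\alpha\}$, the regret is at most $LR^2T$, which the second term of (3.3) covers. Assume otherwise.

Fix $\pi\in\Pi$ whose total cost is within $1$ of the infimum. This choice does not depend on the learner's randomness. For smooth costs, put $g_t^\pi=\nabla\ell_t(v_t^\pi)$, with $g_t^\pi=0$ for $t>T$, and let $\mathcal X=\{(g^\pi)_t^+:t\le T\}$. Otherwise let $\mathcal X=\emptyset$.

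We work on the event constructed in Section 4. Let $\mathcal C$ be the set of rounds in control cells, and let $k(t)$ be the cell containing $t$.

### 5.1 The Regression Step

**Lemma 5.1.** *Suppose $\|M_\star\phi_t\|\le U$ for all $t\in\mathcal C$, and put $z'_t=a_t-M_\star\phi_t$. Then*
$$\sum_{t\in\mathcal C}\big(\langle\hat\lambda_t,z'_t\rangle-\mu\|z'_t\|^2\big)\le h\mu R^2\|M_\star\|_F^2+\frac{h^2p}{4\mu}\max_{t\in\mathcal C}\|\hat\lambda_t\|^2\,\log\Big(1+\frac{T\max_{t\in\mathcal C}\|\phi_t\|^2}{hpR^2}\Big).$$

*Proof.* Follow one pair $(M,\Lambda)$, with potential $\|M-M_\star\|_\Lambda^2$. The projection does not increase it, because $M_\star$ is feasible. With $\Lambda_+=\Lambda+\phi_t\phi_t^\top$, the update changes it by exactly
$$\|z_t'\|^2-\frac1\mu\langle\hat\lambda_t,z_t'\rangle+\frac{\|\hat\lambda_t\|^2}{4\mu^2}\,\phi_t^\top\Lambda_+^{-1}\phi_t .$$
Also $\phi_t^\top\Lambda_+^{-1}\phi_t\le\log(\det\Lambda_+/\det\Lambda)$. Telescope, bound the final determinant by the AM–GM inequality, and add over the $h$ pairs. ∎

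### 5.2 Bounding Regret in Terms of Error

**Proposition 5.2.** *We have*
$$\mathrm{Reg}_T\lesssim L\|\xi\|_2^2+\frac{\chi hL^2R^2}\alpha\,\mathcal E+\frac{L^2R^2}\alpha\,p\,\iota^3 .$$

*Proof.* Put $z=a-a^\pi$ and $\mathcal D=\|v-v^\pi\|_2^2$. By Lemma 3.1, $v-v^\pi=G*z$ and $z=E*(v-v^\pi)$. Young's convolution inequality gives $\|z\|_2^2\le H^2\mathcal D$. Strong convexity and a change in the order of summation give
$$\mathrm{Reg}_T-1\le\sum_{t=1}^T\langle\lambda_t,z_t\rangle-\frac\alpha2\mathcal D,\qquad\lambda_t=\sum_{i\ge0}G^{[i]\top}g_{t+i}. \tag{5.1}$$

*Rounds outside $\mathcal C$.* There are at most $21\iota W\lesssim p\iota^3$ such rounds. On them, $\|z_t\|\le HR+\|\xi_t\|$ by (3.2). In every round $\|a_t\|\le U+\|\xi_t\|$, and so
$$\|g_t\|\le L\Big(3H^2R+\sum_{i\ge0}c\rho^i\|\xi_{t-i}\|\Big).$$
Two applications of Young's inequality give $\|\lambda_t\|\le3LH^3R+Lb_t$ for a sequence with $\|b\|_2\le H^2\|\xi\|_2$. By Cauchy–Schwarz,
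$$\sum_{t\notin\mathcal C}\langle\lambda_t,z_t\rangle\lesssim L\big(R^2p\iota^3+\|\xi\|_2^2\big). \tag{5.2}$$

*Rounds in $\mathcal C$.* If $t\in\mathcal C$ and $|s-t|<h$, then every pulse played by time $s$ is at least $h$ rounds old. Hence $\|v_s\|\le R+HU+T^{-15}R\le4H^2R$. Together with Theorem 2.1(b), this gives
$$\|\phi_t\|^2\lesssim hR^2,\qquad\|g_t^+\|^2\lesssim hL^2R^2,\qquad\|\hat\lambda_t\|\le(H+\epsilon_1\sqrt h)\cdot4LH^2R\lesssim LR .$$
Take $M_\star=[Q_\pi^{[0]},\dots,Q_\pi^{[h-1]}]$, so that $\|M_\star\|_F^2\le d_uH^2$. Lemma 3.1 and (4.2) give
$$\|M_\star\phi_t-a_t^\pi\|\le R/T,\qquad\|\lambda_t-\mathsf G^\top g_t^+\|\le LR/T .$$
In particular $\|M_\star\phi_t\|\le U$, so Lemma 5.1 applies. Decompose
$$\langle\lambda_t,z_t\rangle=\langle\hat\lambda_t,z_t'\rangle+\langle\hat\lambda_t,M_\star\phi_t-a_t^\pi\rangle+\langle\lambda_t-\hat\lambda_t,z_t\rangle .$$
For the first term use Lemma 5.1 and $\|z'_t\|^2\le2\|z_t\|^2+2R^2/T^2$. The second term is $\lesssim LR^2/T$. The third is at most $\mu\|z_t\|^2+\|\lambda_t-\hat\lambda_t\|^2/(4\mu)$. Since $3\mu H^2\le\alpha/4$, we obtain
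$$\sum_{t\in\mathcal C}\langle\lambda_t,z_t\rangle\le\frac\alpha4\mathcal D+\frac1{2\mu}\sum_{t\in\mathcal C}\|\Delta_{k(t)}^\top g_t^+\|^2+\mathrm{Rem},\qquad\mathrm{Rem}\lesssim\frac{L^2R^2}\alpha p\iota^3. \tag{5.3}$$

*The model error.* For general costs, $\|\Delta_k^\top g_t^+\|^2\lesssim\epsilon_k^2hL^2R^2$. The middle term of (5.3) is then $\lesssim hL^2R^2\mathcal E/\alpha$.

For smooth costs, compare $g_t^+$ with $(g^\pi)_t^+\in\mathcal X$. Theorem 2.1(b) gives
$$\|\Delta_k^\top g_t^+\|^2\le2\chi\epsilon_k^2\|(g^\pi)_t^+\|^2+\frac{\epsilon_1^2L^2}2\sum_{i<h,\ t+i\le T}\|v_{t+i}-v^\pi_{t+i}\|^2 .$$
By (3.2), the first part contributes $\lesssim\chi hL^2R^2\mathcal E/\alpha$ to (5.3). The second contributes at most $\epsilon_1^2L^2h\mathcal D/(4\mu)=\alpha\mathcal D/4$.

In both cases, the negative term of (5.1) cancels the terms in $\mathcal D$. Adding (5.2) completes the proof. ∎

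If $G$ is known, one can use $\widehat{\mathsf G}_k=\mathsf G$ and never probe. The same proof then gives $\mathrm{Reg}_T\lesssim(L^2R^2/\alpha)\,p\log^3T$ for any stabilizing $\pi_0$.

### 5.3 Concluding the Bound

By Proposition 5.2, Theorem 2.1(a) and the choice of $\beta$,
$$\mathrm{Reg}_T\lesssim L\iota Nd_u\,(\sigma_1^2+\beta\mathcal E)+\frac{L^2R^2}\alpha p\iota^3 .$$
We have $m,h\lesssim\log T\le\iota$, $N\lesssim p\iota$, and $\chi Nd_u\lesssim\mathfrak d^2\iota$. The three terms of Theorem 2.1(c) therefore contribute
$$L\iota Nd_u\cdot\beta WJ\epsilon_1^2\lesssim\alpha R^2p\iota^4,\qquad L\iota Nd_u\cdot m\sigma_0^2\Gamma^2\lesssim\Gamma^2d_up\frac{L^3R^2}{\alpha^2}\iota^7,$$
and, with $V=V_T(\Gamma)$,
$$L\iota Nd_u\cdot mh\sqrt{\beta V}=mh^{3/2}\sqrt{\iota\chi Nd_u}\;R\sqrt{\frac{L^3V}\alpha}\lesssim\mathfrak dR\sqrt{\frac{L^3V}\alpha}\,\iota\log^{5/2}T .$$
When $\Gamma_0=1$ we have $\sigma_1=\sigma_0$, and both claims of Theorem 3.1 follow.

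In Theorem 3.2 we have $\Gamma^2\le\Gamma_0^2\le2T$ and $\sigma_1^2=\sigma_0^2\Gamma^2+h\sqrt{\beta V}$. Since $\underline V_T(\Gamma_0)\le V$, Theorem 2.1(d) gives $\beta\mathcal E\le2\beta WJ\epsilon_1^2+256h\sqrt{\beta V}$. The same three estimates finish the proof. ∎

## 6 Conclusion

With strongly convex costs, unknown dynamics cause more than polylogarithmic regret only when the disturbances remain hard to forecast for long, unbroken periods. A randomized learner can find short lulls and identify the plant during them.

**Future Work.** Our pulses have size $\widetilde O(\Gamma+V_T(\Gamma)^{1/4})$, and we do not determine the optimal rate under a hard bound on the inputs. The proofs use the obliviousness of the adversary and a known bound $R$. We have not optimized the logarithmic factors or the powers of $H$.

## Appendix A. Proof of Corollary 3.1

In this appendix write $v=v^{\rm nat}$. Scalar filters commute with $G_\zeta$, so $r:=f*v=G_\zeta*(f*\zeta)$. Since $j\le h$,
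$$r_t^+=\mathsf Tv_t^++\mathsf T'v_t^-,$$
where $\mathsf T$ is the lower triangular block Toeplitz matrix of $f$, and $\|\mathsf T'\|\le2^j$. The matrix $\mathsf T$ is a product of $j$ bidiagonal matrices, each with an inverse of norm at most $h$. So $\Theta=-\mathsf T^{-1}\mathsf T'$ has norm at most $\Gamma=(2h)^j$, and its residual is $\mathsf T^{-1}r_t^+$. Therefore
$$W\,\mathrm{err}_k(v;\Gamma)^2\le h^{2j}\sum_{t\in I_k}\|r_t\|^2. \tag{A.1}$$
Each part now follows from Theorem 3.1 and the corresponding estimate below.

(a) By (A.1) and Young's inequality, $V_T(\Gamma)\le W\sum_k\eta_k(\Gamma)^2\le Jh^{2j}H^2\|f*\zeta\|_2^2$. For a sum of sinusoids annihilated by $f$, the signal $f*\zeta$ vanishes after time $j$.

(b) Discard the first $h$ rounds of one of the given stretches. The rest contains a window, on which $\|r_t\|\le\bar\nu:=H\nu+2^jR/T$. By (A.1), its last cell has $\eta_k(\Gamma)\le h^j\bar\nu$. Every run of cells covering at least $D$ rounds contains such a cell. Hence $V_T(\Gamma)\le\max\{R^2D,\ Th^{2j}\bar\nu^2\}$.

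(c) After the first $h$ rounds of the stretch, $v_t$ is within $T^{-19}R$ of a constant. Taking $\Theta=I$ gives $\eta_k(1)\le R/T$ for some $k$ with $Wk\le t_0$.

(d) We use the Gaussian bounds of Section 4.1. With probability at least $1-\delta$, every $\|w_t\|$ is at most $\sqrt{d_x}+\sqrt{2\iota}$, and every matrix formed from $W$ consecutive $w_t$ has norm at most $2\sqrt W$. We may then take $R=H(\sqrt{d_x}+\sqrt{2\iota})$. The matrix with rows $(v_t)_{t\in I_k}$ has norm at most $2H\sqrt W$. With $\Theta=0$, the residual matrix consists of $h$ of its submatrices placed side by side, so $\mathrm{err}_k(v;1)\le2H$. Hence $V_T(1)\le4H^2T$. ∎

## Appendix B. Proof of Theorem 3.3

We use the van Trees argument (Gill and Levit, 1995), which Ziemann and Sandberg (2024) applied to stochastic control.

**The instance.** Fix $t_0<T$. Put $d=d_u$, $\nu=\min_{t\le t_0}\nu_t$, and
$$\varepsilon^2=\min\{\nu/\sqrt{t_0},\ 1/(4d)\}.$$
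Let $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and zero elsewhere. This is a continuously differentiable density with mean zero and $\int\varphi'^2/\varphi=\pi^2$. Draw $b_1/\varepsilon,\dots,b_d/\varepsilon$ and $\omega_1,\dots,\omega_T$ independently from $\varphi$. Then $\|b\|\le1/2$. Take $\pi_0=0$ and
$$x_{t+1}=b^\top u_t,\qquad y_t=(x_t,0)+e_t,\qquad e_t=(1+\nu_t\omega_t,\ 1).$$
Here $v_t^{\rm nat}=(e_t,0)$. Assumption 2 holds with the stated constants, and $\Theta=I$ gives (3.4).

The function $u\mapsto\|u\|^2+(1+b^\top u)^2$ is minimized at $u^\star=-b/(1+\|b\|^2)$, and it exceeds its minimum by at least $\|u-u^\star\|^2$. The static controller that multiplies the second output by $u^\star$ belongs to $\Pi$ and always plays $u^\star$. Since $\omega_{t+1}$ is independent of $(b,u_t)$,
$$\mathbb E\,\mathrm{Reg}_T\ge\sum_{t<T}\mathbb E\|u_t-u^\star\|^2-\mathbb E\|u^\star\|^2\ge X-1,\qquad X:=\sum_{t\le t_0}\mathbb E\|u_t-u^\star\|^2 .$$
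We show that $X\ge t_0d\varepsilon^2/250$. We may assume $X\le t_0d\varepsilon^2$.

**The information bound.** Given the learner's random seed, the joint density of $b$ and the first output coordinates up to time $t_0$ is
$$\prod_{i}\frac1\varepsilon\varphi\Big(\frac{b_i}\varepsilon\Big)\prod_{t\le t_0}\frac1{\nu_t}\varphi\Big(\frac{y_{t,1}-1-b^\top u_{t-1}}{\nu_t}\Big).$$
Let $\mathcal S_i$ be its logarithmic derivative in $b_i$. Its terms are martingale differences, so
$$\mathbb E\mathcal S_i^2\le\pi^2\Big(\varepsilon^{-2}+\nu^{-2}\sum_{t\le t_0}\mathbb Eu_{t,i}^2\Big).$$
We have $\sum_{t\le t_0}\mathbb E\|u_t\|^2\le2X+2t_0d\varepsilon^2\le4t_0d\varepsilon^2$ and $t_0\varepsilon^4\le\nu^2$. Hence $\frac1d\sum_i\mathbb E\mathcal S_i^2\le5\pi^2/\varepsilon^2$.

For $t\le t_0$, the input $u_t$ is a function of the seed and the observations. Integration by parts in $b_i$ gives
$$\mathbb E[(u_{t,i}-u_i^\star)\mathcal S_i]=\mathbb E\frac{\partial u_i^\star}{\partial b_i}=-\mathbb E\frac{1+\|b\|^2-2b_i^2}{(1+\|b\|^2)^2}\le-\frac{12}{25}.$$
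By Cauchy–Schwarz, $\mathbb E(u_{t,i}-u_i^\star)^2\ge1/(5\,\mathbb E\mathcal S_i^2)$. Summing over $t$ and $i$ and applying Jensen's inequality,
$$X\ge\frac{t_0d\varepsilon^2}{25\pi^2}\ge\frac{t_0d\varepsilon^2}{250}\ge\frac1{1000}\min\{t_0,\ d\nu\sqrt{t_0}\}.$$
Choose the best $t_0$. Some fixed realization of $(b,\omega)$ has expected regret at least the average, and this realization is the required instance. ∎
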